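\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{Does the omega-square limit law of an empirical bridge determine the distribution of the regressor?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the limit law of the omega-square statistic of a simple
regression against order statistics determines the distribution of the
regressor up to an affine map. Every Poisson law is determined, the normal
law is not, and a two-point law is determined exactly when one of its atoms
has mass at most $1/3$. We count the laws that share their limit with a
generic finitely supported law, and we find all regressors that lead to
Watson's distribution. The hyperbolic secant law is the only law with
infinite support that shares its limit with a finitely supported one.
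\end{abstract}

\section{Introduction and main results}

MacNeill (1978) and Stute (1997) found Gaussian limits for cumulative sums
of regression residuals. Kovalevskii and Shatalin (2014) treated a simple
regression against order statistics with Markov-modulated noise and
expressed the limit through the Lorenz curve of the regressor. Kovalevskii
(2019) and Chebunin and Kovalevskii (2021) obtained versions for
concomitants and for several orderings. All these limits depend on the
distribution of the regressor. Khmaladze (2020) removed such dependence by
rotating the residuals.

The squared $L_2$-norm of a limit of this kind has been studied since
Darling (1955), who computed the Fredholm determinant for a rank-one
perturbation of the Brownian bridge. Nazarov (2008) and Barczy and Lovas
(2016) studied the spectra of such perturbations for other processes.
Donati-Martin and Yor (1991) and Nazarov and Nikitin (2020) constructed pairs
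of different Gaussian processes with equally distributed norms. These works
compute a spectrum or exhibit a coincidence of spectra.

We consider the inverse problem, which does not seem to have been posed:
to find \emph{all} regressors that lead to a given limit law.

The model of Kovalevskii and Shatalin (2014) is
\[
Y_{ni}=a+b\,\xi_{i:n}+\varepsilon_i^{V_i},\qquad i=1,\dots,n.
\]
Here $\xi_{i:n}$ are the order statistics of a sample from a distribution
function $F$ with variance $\sigma_F^2\in(0,\infty)$, and $\{V_i\}$ is a
finite irreducible aperiodic Markov chain. The errors $\varepsilon_i^v$ are
independent, centered and square integrable, not all of them vanish, and
their law depends only on $v$. The three families are independent. The
{\it empirical bridge} $\widehat Z_n$ interpolates the partial sums of the
least squares residuals, divided by the square root of the residual sum of
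squares. Their Theorem~1 states that $\widehat Z_n$ converges weakly in
$C[0,1]$ to the centered Gaussian process $Z_F^0$ with covariance
\[
K_F^0(t,s)=\min\{t,s\}-ts-\frac{GL_F^0(t)\,GL_F^0(s)}{\sigma_F^2},
\]
where $GL_F^0(t)=\int_0^t(F^{-1}(u)-{\bf E}\xi_1)\,du$ is the centered
Lorenz curve. Hence the {\it omega-square statistic}
$\int_0^1\widehat Z_n^2(t)\,dt$ converges weakly to
\[
\omega_F^2=\int_0^1 \big(Z_F^0(t)\big)^2\,dt.
\]

All laws of regressors below have finite positive variance. Write $F\sim G$
if $\omega_F^2$ and $\omega_G^2$ are equally distributed, that is, if the two
tests have the same asymptotic critical values at all levels. The {\it type}
of $F$ consists of its images under nonconstant affine maps, increasing or
decreasing. Laws of one type are equivalent. Let $N(F)$ be the number of
types equivalent to $F$, including its own. We call $F$ {\it determined} if
$N(F)=1$.

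For $m\ge1$, put $\theta_j=(2j-1)\pi/(2m)$, $j=1,\dots,m$. Let $H_m$ be the
law with masses $\frac1{2m},\frac1m,\dots,\frac1m,\frac1{2m}$ at the points
$0=x_0<x_1<\dots<x_m$, where $x_j-x_{j-1}=1/(m\sin\theta_j)$. Thus $H_1$ is
a fair coin, and $H_2$ is of the type of a sum of two fair coins. Let
$H_\infty$ be the hyperbolic secant law, with density $1/\cosh\pi x$. The
distribution of Watson (1961) is that of
$\sum_{j\ge1}(\zeta_{2j-1}^2+\zeta_{2j}^2)/(2\pi j)^2$ with independent
standard normal $\zeta_j$.

We can now state the results.

\begin{theorem}
The variable $\omega_F^2$ has Watson's distribution if and only if $F$ is of
one of the types $H_1,H_2,\dots,H_\infty$.
\end{theorem}

This equivalence class is the only exception to two general rules.

\begin{theorem}
{\rm (a)} Let $F\sim G$, where the support of $F$ has Lebesgue measure zero
and the support of $G$ has positive measure. Then $G$ is of type $H_\infty$
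and $F$ is of type $H_m$ for some finite $m$.

{\rm (b)} Let $F$ have finite support and be of none of the types $H_m$.
Then $N(F)<\infty$, and every $G\sim F$ has finite support.
\end{theorem}

Let $q_-$ and $q_+$ be the masses of $F$ at the two ends of its support; an
infinite end has mass zero. For $0<p<1$, let
\[
M(p)=\#\{m\ge1:\ m\mbox{ is odd},\ m|1-2p|<1\}.
\]

\begin{theorem}
{\rm (a)} If $\max\{q_-,q_+\}\ge2/3$, then $F$ is determined.

{\rm (b)} If $q=\min\{q_-,q_+\}>0$, then $N(F)\ge M(q)$. Hence $F$ is not
determined if $q>1/3$.

In particular, a two-point law is determined if and only if one of its atoms
has mass at most $1/3$.
\end{theorem}

For instance, if $1/3<p<2/3$, then a coin with probability $p$ is equivalent
to the law with masses $\frac23-p$, $2p-\frac23$, $\frac43-2p$, $p-\frac13$
at the points $0,2,3,5$.

The matching upper bound requires an arithmetic condition. A {\it level} of
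$F$ is a number $p\in(0,1)$ such that $F=p$ on a nondegenerate interval. A
level $p$ is {\it free} if there is a $\mathbb Q$-linear map
$D:\mathbb R\to\mathbb R$, bounded on the set of levels, such that $D(1)=0$,
$D(p)\ne0$, and $|D(p')|\ne|D(p)|$ for all other levels $p'$. It is enough
that $p$ lie outside the rational span of $1$ and the other levels.

\begin{theorem}
If the support of $F$ has Lebesgue measure zero and $p$ is a free level of
$F$, then $N(F)\le M(p)$.
\end{theorem}

\begin{corollary}
{\rm (a)} If $F$ has finite support and its masses are linearly independent
over $\mathbb Q$, then $N(F)=M(\min\{q_-,q_+\})$, whatever the positions of
the atoms.

{\rm (b)} Every Poisson law is determined.
\end{corollary}

In case (a), all equivalent laws are given explicitly by formula (\ref{Tm})
below. Section~6 contains two contrasting examples. The normal law is
equivalent to a continuum of types. For a coin with rational $p$, the number
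$N(F)$ can be far larger than $M(p)$. We do not find its exact value for
rational $p\in(1/3,1/2)$.

The proofs reduce the question to recovering a nonnegative measure, possibly
infinite, from the moduli of its sine coefficients. This is a sign retrieval
problem. The uniqueness theorems of Thakur (2011) and Leshem et al. (2016)
assume oversampling, and that of Beinert and Plonka (2017) assumes distinct
differences between atoms. Neither assumption is available here in general,
but we use the idea behind Thakur's theorem at the end of the proof of
Theorem~3(a).

Our sine coefficients are, up to a factor, the Taylor coefficients of a
typically real function, and formula (\ref{diff}) is the correspondence of
Rogosinski (1932). Its use for integer coefficients, as in the proof of
Theorem~1, is classical; that subject goes back to Friedman (1946). Taking
limits of translates of a coefficient sequence is an idea of Helson (1953,
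1955).

\section{Proof of Theorem 1}

There are four steps. The first two restate the relation $F\sim G$ in terms
of measures and are used throughout the paper. The third recalls a fact about
Fourier coefficients, and the fourth gives the classification.

{\bf Step 1.} Let $\mathcal M$ be the set of nonnegative measures $\mu$ on
$(0,\pi)$ with $\int\sin\theta\,d\mu<\infty$. Put
\[
c_k(\mu)=\int\sin k\theta\,\mu(d\theta),\qquad k\in\mathbb Z.
\]
Let $\mu_d$ be the discrete part of $\mu$, and let $\mu^*$ be the image of
$\mu$ under $\theta\mapsto\pi-\theta$. Then $c_k(\mu^*)=(-1)^{k+1}c_k(\mu)$.

For a finite measure $\lambda$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, write
$\widehat\lambda(k)=\int e^{ik\theta}d\lambda$. Let $\mu^o$ be $\mu$ minus
its image under $\theta\mapsto-\theta$, and let
$\widetilde\mu=\frac12\sin\theta\cdot\mu^o$. The map
$\mu\mapsto\widetilde\mu$ is a bijection of $\mathcal M$ onto the finite even
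nonnegative measures on $\mathbb T$ with no mass at $0$ and $\pi$. We have
\begin{equation}\label{diff}
2\int e^{ik\theta}\,d\widetilde\mu=c_{k+1}(\mu)-c_{k-1}(\mu).
\end{equation}
In particular, the sequence $c_k(\mu)$ determines $\mu$.

Let $\mu_F$ be the Stieltjes measure of $\theta\mapsto F^{-1}(\theta/\pi)$.
Equivalently, it is the image of Lebesgue measure on $\{0<F<1\}$ under
$\pi F$. It determines $F$ up to a shift. A change of scale multiplies
$\mu_F$ by a constant, and a reflection turns it into $\mu_F^*$. Its atoms
are the points $\pi p$, where $p$ is a level. The mass of its continuous part
is the Lebesgue measure of the support of $F$.

Let $Q$ be nondecreasing on $(0,1)$, and let $\mu$ be the Stieltjes measure
of $Q(\theta/\pi)$. By Fubini's theorem, $Q$ is integrable if and only if
$\mu\in\mathcal M$, and then
$\int_0^1Q(t)\cos\pi kt\,dt=-c_k(\mu)/(\pi k)$. Parseval's identity gives
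\begin{equation}\label{var}
\sigma_F^2=2\sum_{k\ge1}\frac{c_k^2(\mu_F)}{\pi^2k^2}.
\end{equation}
Conversely, every nonzero $\mu\in\mathcal M$ for which this series converges
is the measure $\mu_F$ of a law with finite positive variance.

{\bf Step 2.} We repeat Darling's computation, writing $c_k=c_k(\mu_F)$. The
kernel $\min\{t,s\}-ts$ has eigenfunctions $\sqrt2\sin\pi kt$ and eigenvalues
$(\pi k)^{-2}$. The coordinates of $GL_F^0$ in this basis are
$-\sqrt2c_k/(\pi k)^2$. By the formula for the determinant of a rank-one
perturbation and by (\ref{var}), for $u>0$,
\begin{align*}
\big({\bf E}e^{-u\omega_F^2/2}\big)^{-2}=\det(I+uK_F^0)
&=\frac{\sinh\sqrt u}{\sqrt u}\left(1-\frac{2}{\sigma_F^2}\sum_{k\ge1}
\frac{c_k^2}{\pi^2k^2}\cdot\frac{u}{\pi^2k^2+u}\right)\\
&=\frac{\sinh\sqrt u}{\sqrt u}\cdot\frac2{\sigma_F^2}
\sum_{k\ge1}\frac{c_k^2}{\pi^2k^2+u}.
\end{align*}
The last series is meromorphic in $u$, with residue $c_k^2$ at $-\pi^2k^2$.
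So $F\sim G$ if and only if $|c_k(\mu_F)|/\sigma_F=|c_k(\mu_G)|/\sigma_G$ for
all $k$.

Call nonzero $\mu,\nu\in\mathcal M$ {\it partners} if
$|c_k(\mu)|=|c_k(\nu)|$ for all $k$. Then $c_1(\mu)=c_1(\nu)>0$. We have
shown that the types equivalent to $F$ correspond bijectively to the partners
$\nu$ of $\mu_F$, with $\nu$ and $\nu^*$ identified.

{\bf Step 3.} Let $\lambda$ be a probability measure on $\mathbb T$ with all
$\widehat\lambda(k)\in\{0,1,-1\}$. If $\lambda$ is not uniform on
$\mathbb T$, take the least $n\ge1$ with $\tau=\widehat\lambda(n)\ne0$. Since
$|\tau|=1$, the measure is concentrated on the $n$-point set
$\{e^{in\theta}=\tau\}$. Since $\widehat\lambda(k)=0$ for $0<k<n$, it is
uniform on this set.

{\bf Step 4.} For $F=H_1$, the process $Z_F^0$ consists of independent
Brownian bridges on $[0,\frac12]$ and $[\frac12,1]$. So $\omega_F^2$ has
Watson's distribution, as is well known. Since $\mu_F=\delta_{\pi/2}$, it
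remains to find all $\mu\in\mathcal M$ such that
\begin{equation}\label{W}
|c_k(\mu)|=1\ \mbox{ for odd }k,\qquad c_k(\mu)=0\ \mbox{ for even }k.
\end{equation}

By (\ref{diff}), Step~3 applies to $\widetilde\mu$. If $c_k(\mu)=1$ for all
odd $k>0$, then $\widetilde\mu$ is uniform on $\mathbb T$. Otherwise let
$2m+1$ be the least $k>0$ with $c_k(\mu)=-1$. Then $n=2m$ and $\tau=-1$, so
$\widetilde\mu$ is uniform on $\{e^{2im\theta}=-1\}$. Thus $\mu$ is one of
\[
\eta_\infty=\frac{d\theta}{\pi\sin\theta},\qquad
\eta_m=\sum_{j=1}^m\frac{\delta_{\theta_j}}{m\sin\theta_j}.
\]
Conversely, for $l\ge0$ formula (\ref{diff}) gives $c_{2l}(\eta_m)=0$ and
$c_{2l+1}(\eta_m)=(-1)^{[l/m]}$, where $[\cdot]$ is the integer part and
$[l/\infty]=0$. So all these measures satisfy (\ref{W}).

Finally, $\eta_m=\mu_{H_m}$. For $m=\infty$ this follows from
$H_\infty^{-1}(t)=\pi^{-1}\log\tan(\pi t/2)$. Theorem~1 is proved.

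\section{Proof of Theorem 2}

There are six steps. In the first one, we translate the coefficients of two
partners so that the continuous parts disappear and the atoms acquire a real
parameter $s$. The second step is an algebraic remark, and the third proves
(a). The fourth locates the atoms of a partner modulo $\pi\mathbb Q$. The
last two steps prove (b).

{\bf Step 1.} Let $\chi:\mathbb R\to\mathbb R$ be $\mathbb Q$-linear with
$\chi(\pi)=0$. It defines an odd function on $\mathbb T$. We integrate it
only against discrete measures, so measurability plays no role. Let
$\bar k\in\{0,1\}$ be the parity of $k$. For $\mu\in\mathcal M$ and real $s$,
put
\[
f_k^\mu(s)=\int\Big(\sin k\theta\,\cos (s\chi(\theta))
+(\cos k\theta-\cos\bar k\theta)\sin (s\chi(\theta))\Big)\mu_d(d\theta).
\]
The integrand is bounded by $C_k\sin\theta$, so $f_k^\mu$ is continuous. We
have $f_k^\mu(0)=c_k(\mu_d)$ and
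\begin{equation}\label{f}
f_{\pm1}^\mu(s)=\pm\int e^{is\chi}\,d\widetilde\mu_d,\qquad
f_{k+1}^\mu(s)-f_{k-1}^\mu(s)=2\int e^{i(k\theta+s\chi(\theta))}\,d\widetilde\mu_d.
\end{equation}

Let $\mu$ and $\nu$ be partners. We show that for every $s$ there are signs
$e_k=\pm1$, $k\in\mathbb Z$, such that
\begin{equation}\label{key}
f_k^\nu(s)-e_kf_k^\mu(s)\ \mbox{ depends on $k$ only through }(e_k,\bar k).
\end{equation}

Take atoms $t_1,\dots,t_d$ of $\mu+\nu$. The sequence $(e^{2int_l})_{l\le d}$,
$n\ge1$, is equidistributed in a closed subgroup of the torus. By Kronecker's
theorem, this subgroup contains $(e^{is\chi(t_l)})_{l\le d}$. Indeed, an
integer relation $\sum a_lt_l\in\pi\mathbb Z$ implies $\sum a_l\chi(t_l)=0$.
So each neighbourhood of this point is visited on a set of $n$ of positive
density.

By Wiener's lemma, for a finite continuous measure $\lambda$ and $\delta>0$,
the set $\{n:|\widehat\lambda(n)|>\delta\}$ has density zero (see Katznelson,
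2004, for both theorems). Hence there are even integers $n_j$ with two
properties:

1) $e^{in_j\theta}\to e^{is\chi(\theta)}$ at every atom of $\mu+\nu$;

2) for each $k$, the Fourier coefficients of the continuous parts of
$\widetilde\mu$ and $\widetilde\nu$ at $n_j+k$ tend to zero.

By (\ref{diff}), (\ref{f}) and dominated convergence,
\[
c_{n_j+k}(\mu)-c_{n_j+l}(\mu)\to f_k^\mu(s)-f_l^\mu(s)
\quad\mbox{whenever }\bar k=\bar l,
\]
and likewise for $\nu$. Pass to a diagonal subsequence such that, for each
$k$, the equality $c_{n_j+k}(\nu)=e_kc_{n_j+k}(\mu)$ holds with a fixed sign
$e_k$ for all large $j$. Subtracting two such equalities gives (\ref{key}).

If $\mu$ has finite support, then $c_{n_j+k}(\mu)$ itself converges to
$S_k(s)=\int\sin(k\theta+s\chi(\theta))\,d\mu$. In this case we also obtain
\begin{equation}\label{keyfin}
f_{k+1}^\nu(s)-f_{k-1}^\nu(s)=e_{k+1}S_{k+1}(s)-e_{k-1}S_{k-1}(s).
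\end{equation}

{\bf Step 2.} Let $J$ be the set of even integers or the set of odd integers.
Let $u_k,v_k$, $k\in J$, be elements of a real vector space with
$u_{-k}=-u_k$ and $v_{-k}=-v_k$. Suppose that, for some signs $e_k$, the
vector $v_k-e_ku_k$ depends only on $e_k$. Then at least one of the following
holds:

(A) $v_k=\pm u_k$ for each $k\in J$;

(B) $J$ is the set of odd integers and $u_k=\pm u_1$ for each $k\in J$.

To see this, put $x_k=v_k-u_k$ and $y_k=v_k+u_k$. Suppose that (A) fails, so
that $x_l\ne0$ and $y_l\ne0$ for some $l$. Then $x_l\ne x_{-l}$ and
$y_l\ne y_{-l}$, whence $e_l\ne e_{-l}$. We may assume that $e_l=1$.

Now $e_k=1$ implies $x_k=x_l\ne0$, and $e_k=-1$ implies $y_k=-y_l\ne0$. By
oddness, $e_k\ne e_{-k}$ for every $k\in J$. So $0\notin J$ and
$(x_k,y_k)=e_k(x_l,y_l)$, which gives (B).

{\bf Step 3.} We prove (a). Let $\mu$ be discrete, and let its partner $\nu$
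not be discrete. By (\ref{key}) with $s=0$, Step~2 applies to $u_k=c_k(\mu)$
and $v_k=c_k(\nu_d)$.

We have $0\le v_1<c_1(\nu)=u_1$. So (B) holds on the odd integers. Normalize
by $u_1=1$. Then $(\nu+\nu^*)/2$ satisfies (\ref{W}) and is not discrete, so
it equals $\eta_\infty$. Hence $\nu_d=0$.

On the even integers, (A) now gives $u_k=0$. Therefore $\mu$ and $\nu$ both
satisfy (\ref{W}), and (a) follows.

{\bf Step 4.} Let $\mu$ and $\nu$ be discrete partners, and let $\chi$ be
bounded on the atoms of $\mu$. We show that
\begin{equation}\label{chi}
\chi\mbox{ has the same distribution under }\widetilde\mu\mbox{ and under }\widetilde\nu.
\end{equation}
By (\ref{f}), it suffices to prove that $f_1^\mu=f_1^\nu$ near $s=0$. Indeed,
the two distributions then have the same moments, and one of them has compact
support.

If $c_k(\mu)=c_k(\nu)$ for all odd $k$, then $\mu+\mu^*=\nu+\nu^*$. The
function $\sin\theta\cos(s\chi(\theta))$ is invariant under
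$\theta\mapsto\pi-\theta$, so $f_1^\mu=f_1^\nu$.

Otherwise there is an odd $l$ with $c_l(\nu)=-c_l(\mu)\ne0$. Put
$x_k=f_k^\nu-f_k^\mu$, $y_k=f_k^\nu+f_k^\mu$ and $c_k=c_k(\mu)$. At $s=0$,
\begin{align*}
(x_1,x_{-1},x_l,x_{-l})&=(0,\,0,\,-2c_l,\,2c_l),\\
(y_1,y_{-1},y_l,y_{-l})&=(2c_1,\,-2c_1,\,0,\,0).
\end{align*}
By continuity, for small $|s|$ the only possible equality within the first
row is $x_1=x_{-1}$, and within the second row it is $y_l=y_{-l}$.

By (\ref{key}), the four indices split into a group with equal $x_k(s)$ and a
group with equal $y_k(s)$. Neither group has more than two elements, so the
first one is $\{1,-1\}$. Thus $x_1(s)=x_{-1}(s)=-x_1(s)$, and (\ref{chi})
follows.

{\bf Step 5.} Let $\mu$ have finite support and not be a multiple of any
$\eta_m$. By Step~3, all its partners $\nu$ are discrete.

Choose $\chi$ with kernel exactly $\pi\mathbb Q$. Let $\alpha$ run over a
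finite set of representatives of the atoms of $\widetilde\mu$ modulo
$\pi\mathbb Q$. By (\ref{chi}),
\begin{equation}\label{cosets}
\widetilde\nu=\sum_\alpha\lambda_\alpha^\nu*\delta_\alpha,
\end{equation}
where the $\lambda_\alpha^\nu$ are nonnegative measures concentrated on
$\pi\mathbb Q$. Also
$S_k(s)=\sum_\alpha A_k^\alpha e^{i(k\alpha+s\chi(\alpha))}$, where the
sequences $A_k^\alpha$ are periodic in $k$ and do not depend on $\nu$.

Fix $k$. One of the four pairs of signs in (\ref{keyfin}) serves uncountably
many $s$. Both sides are exponential polynomials in $s$, so this pair serves
all $s$. Comparing the coefficients of $e^{is\chi(\alpha)}$, we get
\[
2\widehat{\lambda_\alpha^\nu}(k)=\pm e^{i\alpha}A_{k+1}^\alpha\pm e^{-i\alpha}A_{k-1}^\alpha.
\]
So all the numbers $\widehat{\lambda_\alpha^\nu}(k)$ lie in a finite set $E$
that depends only on $\mu$.

Let $\lambda$ be any finite nonnegative discrete measure on $\mathbb T$ with
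Fourier coefficients in $E$. By Dirichlet's approximation theorem, the numbers
$\widehat\lambda(n)$, $n\ge1$, come arbitrarily close to $\widehat\lambda(0)$.
Hence
\begin{equation}\label{period}
\widehat\lambda(n)=\widehat\lambda(0)\quad\mbox{for some }n\ge1.
\end{equation}
This equality means that $\lambda$ is concentrated on $\{e^{in\theta}=1\}$.
Therefore $\nu$ has finite support.

{\bf Step 6.} Suppose that the same $\mu$ has infinitely many distinct
partners $\nu_j$. Pass to a subsequence along which each of the numbers
$c_k(\nu_j)$ and $\widehat{\lambda_\alpha^{\nu_j}}(k)$ is eventually
constant. Let $\beta_k=\lim_j c_k(\nu_j)$, and let $\lambda_\alpha$ be the
weak limit of $\lambda_\alpha^{\nu_j}$.

The even nonnegative measure $\lambda=\sum_\alpha\lambda_\alpha*\delta_\alpha$
satisfies $2\widehat\lambda(k)=\beta_{k+1}-\beta_{k-1}$. The sequence
$|\beta_k|=|c_k(\mu)|$ is bounded. So the Ces\`aro means of
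$\widehat\lambda(k)$ and of $(-1)^k\widehat\lambda(k)$ tend to zero, and
$\lambda$ has no mass at $0$ and $\pi$. Thus $\lambda=\widetilde\nu$ for a
measure $\nu\in\mathcal M$ with $c_k(\nu)=\beta_k$.

This $\nu$ is a partner of $\mu$, so it is discrete. Then all the
$\lambda_\alpha$ are discrete and satisfy (\ref{period}) with a common $n$.
For large $j$, the coefficients of $\lambda_\alpha^{\nu_j}$ and
$\lambda_\alpha$ agree for $0\le k\le n$. So both measures are concentrated
on $\{e^{in\theta}=1\}$, and they coincide. Hence $\nu_j=\nu$ for all large
$j$, a contradiction. Theorem~2 is proved.

\section{Proof of Theorem 3}

Let $\mu=\mu_F$. For (a), we first confine the support of a partner and then
use a uniqueness theorem for entire functions. The third step constructs the
partners needed in (b).

{\bf Step 1.} In (a) we may assume that $q_+\ge2/3$, so that $\mu$ is
concentrated on $(0,\pi/3]$. Let $\psi(\theta)=\sum_{k\ge0}\psi_k\cos k\theta$
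be infinitely differentiable, zero on $[0,2\pi/3]$ and strictly increasing on
$[2\pi/3,\pi]$. For $x,y\in(0,\pi)$, put
\[
\Psi(x,y)=\psi(x+y)-\psi(x-y)=-2\sum_{k\ge1}\psi_k\sin kx\,\sin ky.
\]
Since $\cos(x+y)<\cos(x-y)$, we have $\Psi\ge0$. Moreover, $\Psi>0$ exactly
when $|x+y-\pi|<\pi/3$.

The bound $|\sin kx|\le k\sin x$ permits termwise integration. For any
partner $\nu$,
\[
\iint\Psi\,d\nu\,d\nu=-2\sum_{k\ge1}\psi_kc_k^2(\mu)=\iint\Psi\,d\mu\,d\mu=0.
\]
So $|x+y-\pi|\ge\pi/3$ for all $x,y\in(0,\pi)$ in the support of $\nu$.
Taking $x=y$, we see that the support misses $(\pi/3,2\pi/3)$. The same
inequality shows that it cannot meet both $(0,\pi/3]$ and $[2\pi/3,\pi)$.
After replacing $\nu$ by $\nu^*$ if necessary, $\nu$ is concentrated on
$(0,\pi/3]$.

{\bf Step 2.} The functions $g_\mu(z)=\int\sin z\theta\,d\mu$ and
$g_\nu(z)=\int\sin z\theta\,d\nu$ are entire and bounded by
$C|z|e^{\pi|z|/3}$. So $g_\mu^2-g_\nu^2$ has exponential type at most
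$2\pi/3$ and vanishes on $\mathbb Z$. By Carlson's theorem (Boas, 1954,
chapter~9), an entire function of exponential type less than $\pi$ that
vanishes on $\mathbb Z$ is zero. Hence $g_\nu=g_\mu$ or $g_\nu=-g_\mu$. The
value at $z=1$ selects the first case, so $\nu=\mu$.

{\bf Step 3.} For odd $m$, define an even signed measure on $\mathbb T$ by
\[
\rho_m=\sum_{x:\ e^{imx}=1}\frac{\delta_x}{m\cos x}.
\]
The sequence $\widehat\rho_m$ has period $m$, and $\widehat\rho_m(1)=1$. If
$m$ does not divide $k$, then $\widehat\rho_m(k+1)+\widehat\rho_m(k-1)=0$. So
$\widehat\rho_m(2l+1)=(-1)^l$ for $0\le l<m$. These indices cover all
residues modulo $m$, hence $\widehat\rho_m(k)=\pm1$ for all $k$. Note also
that
\begin{equation}\label{odd}
\{x+\pi/2:\ e^{imx}=1\}=\{\theta_1,\dots,\theta_m\}\quad\mbox{modulo }\pi.
\end{equation}

Let $d=1-2q$ and $md<1$. The measure $\mu$ is finite, and the maximum of
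$|\theta-\pi/2|$ on its support is $\pi d/2<\pi/(2m)$. By (\ref{odd}), for
such $\theta$ and for $e^{imx}=1$, the sign of $\sin(x+\theta)$ is that of
$\sin(x+\pi/2)=\cos x$. So $\rho_m*\mu$ is nonnegative on $(0,\pi)$,
nonpositive on $(-\pi,0)$, and has no mass at $0$ and $\pi$. Consequently
\begin{equation}\label{Tm}
\nu_m^o=\rho_m*\mu^o
\end{equation}
defines a measure $\nu_m\in\mathcal M$. It is a partner of $\mu$, because
$c_k(\nu_m)=\widehat\rho_m(k)c_k(\mu)$.

By (\ref{odd}), the distance from the support of $\nu_m$ to $\{0,\pi\}$ equals
$\frac\pi2(\frac1m-d)$. So different $m$ give different types, and
$N(F)\ge M(q)$. Theorem~3 is proved.

\section{Proof of Theorem 4}

There are three steps. We show that the signs which turn $\mu=\mu_F$ into a
partner do the same for the single atom at $\pi p$. Then we prove that these
signs are periodic. Finally, we identify them with one of the sequences
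$\widehat\rho_m$.

{\bf Step 1.} Put $t=\pi p$, $\chi(\theta)=D(\theta/\pi)$ and
$h=|\chi(t)|>0$. Normalize by $\mu\{t\}=1$. The number $p$ is irrational, so
$\mu$ is not a multiple of any $\eta_m$.

Let $\nu$ be a partner of $\mu$. It is discrete by Theorem~2(a). By
(\ref{chi}), $\chi$ is bounded on its atoms. Hence all the functions $f_k^\mu$
and $f_k^\nu$ are entire.

For each $n$, some choice of signs $(e_k)_{|k|\le n}$ satisfies (\ref{key}) on
$|k|\le n$ for uncountably many $s$, and therefore for all $s$. A diagonal
argument gives one sequence $(e_k)_{k\in\mathbb Z}$ that satisfies (\ref{key})
for all $s$. So Step~2 of Section~3 applies, in the space of functions of $s$,
to the even parts of $f_k^\mu$ and $f_k^\nu$, which are
\[
u_k(s)=\int\sin k\theta\,\cos (s\chi(\theta))\,d\mu,\qquad
v_k(s)=\int\sin k\theta\,\cos (s\chi(\theta))\,d\nu.
\]

Let $L(u)=\lim_{T\to\infty}\frac2T\int_0^Tu(s)\cos hs\,ds$, and let $\kappa$
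be the restriction of $\nu$ to the atoms with $|\chi|=h$. Then
$L(v_k)=c_k(\kappa)$. Since $p$ is free, $L(u_k)=\sin kt$.

The sequence $|\sin kt|$ is not constant on the odd integers, so (B) is
impossible. Thus $v_k=\epsilon_ku_k$ for all $k$, with some signs
$\epsilon_k$. Putting $s=0$, and also applying $L$, we get
\begin{equation}\label{split}
c_k(\nu)=\epsilon_kc_k(\mu),\qquad c_k(\kappa)=\epsilon_k\sin kt.
\end{equation}

{\bf Step 2.} By (\ref{split}), $\kappa$ is a partner of $\delta_t$. By
Step~5 of Section~3, including (\ref{cosets}), the support of $\kappa^o$ is a
finite subset of the two disjoint cosets $\pm t+\pi\mathbb Q$. For
$x\in\pi\mathbb Q/2\pi\mathbb Z$, let $\rho(x)=\kappa^o\{t+x\}$. Then $\rho$
is a finitely supported real measure, $\rho(x)\sin(t+x)\ge0$, and
\[
c_k(\kappa)={\rm Im}\big(\widehat\rho(k)e^{ikt}\big).
\]

The sequence $\widehat\rho$ is periodic, while the points $e^{ikt}$ are dense
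in the unit circle along every arithmetic progression. Hence
$|{\rm Im}(\widehat\rho(k)z)|=|{\rm Im}\,z|$ for all $k$ and all $|z|=1$.
Taking $z=1$ and $z=i$, we find that $\widehat\rho(k)=\pm1$ for all $k$,
including $k=0$. So $\rho$ is even, $\widehat\rho(k)=\epsilon_k$ for $k\ne0$,
and $\widehat\rho(1)=1$.

{\bf Step 3.} As $\rho$ is even, both $\rho(x)\sin(t+x)$ and
$\rho(x)\sin(t-x)$ are nonnegative. Their sum and their product give
\begin{equation}\label{pos}
\rho(x)\cos x\ge0,\qquad |\cos x|\ge|\cos t|>0\ \mbox{ whenever }\rho(x)\ne0.
\end{equation}
Thus $\cos x\cdot\rho$ is a finitely supported probability measure. Its
Fourier coefficients $(\widehat\rho(k+1)+\widehat\rho(k-1))/2$ lie in
$\{0,1,-1\}$. By Step~3 of Section~2, it is uniform on a set
$\{e^{imx}=\tau\}$ with $\tau=\pm1$. By (\ref{pos}), $\rho(x)=1/(m\cos x)$ on
this set and $\rho=0$ elsewhere.

If $m$ were even, the set would be invariant under $x\mapsto x+\pi$, and we
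would have $\widehat\rho(0)=0$. So $m$ is odd. If $\tau=1$, then
$\rho=\rho_m$. If $\tau=-1$, then
$\widehat\rho(k)=(-1)^{k+1}\widehat\rho_m(k)$. By (\ref{split}), one of the
measures $\nu,\nu^*$ has sine coefficients $\widehat\rho_m(k)c_k(\mu)$. So $m$
determines the type corresponding to $\nu$.

By (\ref{odd}), the support of $\rho$ contains a point with
$|\cos x|=\sin\frac\pi{2m}$. Then (\ref{pos}) gives
$|t-\frac\pi2|\le\frac\pi{2m}$, that is, $m|1-2p|\le1$. The inequality is
strict because $p$ is irrational. Theorem~4 is proved.

\section{Proof of Corollary 1 and two examples}

{\bf Part (a).} The levels and the number $1$ are linearly independent over
$\mathbb Q$, so every level is free. Apply Theorem~4 to the levels $q_-$ and
$1-q_+$, note that $M(1-p)=M(p)$, and compare with Theorem~3(b).

{\bf Part (b).} Let $w_j=e^{-\gamma}\gamma^j/j!$ with $\gamma>0$. The levels
are $p_j=w_0+\dots+w_j$, $j\ge0$. Put $p_{-1}=0$.

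By the Hermite--Lindemann theorem, at least one of the numbers $\gamma$ and
$e^{-\gamma}$ is transcendental. Include it in a transcendence basis of
$\mathbb R$ over $\mathbb Q$. Partial differentiation with respect to it
extends to a derivation $D$ of the field $\mathbb R$ (see Lang, 2002, for both
facts). This map is $\mathbb Q$-linear, and $D(1)=0$.

Put $\alpha=e^\gamma D(e^{-\gamma})$ and $\beta=D(\gamma)$. These numbers are
not both zero. The Leibniz rule gives $D(p_j)=\alpha p_j+\beta p_{j-1}$, which
is a bounded sequence. Moreover,
\[
D(p_{j+1})-D(p_j)=w_j\left(\frac{\alpha\gamma}{j+1}+\beta\right).
\]
For large $j$, this difference is nonzero and has a constant sign. So
$|D(p_j)|$ is eventually positive and strictly monotone. Only finitely many of
these later terms can equal one of the earlier terms. Hence all but finitely
many levels are free. A free level $p_j>2/3$ has $M(p_j)=1$, and Theorem~4
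gives $N(F)=1$.

{\bf Example 1.} The standard normal law $\Phi$ is equivalent to a continuum
of types.

The function $g=(\Phi^{-1})'$ is symmetric about $1/2$, decreases strictly on
$(0,1/2]$, and is at least $\sqrt{2\pi}$. Also $tg(t)\to0$ as $t\to0$. For odd
$k\ge3$, the alternating series estimate gives
\[
0<c_k=2\int_0^{1/2}g(t)\sin\pi kt\,dt\le2\pi\sup_{t\le1/k}tg(t)\to0,
\]
where $c_k=c_k(\mu_\Phi)$. Choose an infinite set $S$ of such $k$ with
$4\sum_{k\in S}c_k<\sqrt{2\pi}$. For each $S'\subset S$, the measure
\[
\mu_\Phi-\frac4\pi\sum_{k\in S'}c_k\sin k\theta\,d\theta
\]
is nonnegative. Its sine coefficients are those of $\mu_\Phi$, with the signs
reversed on $S'$. This gives a continuum of distinct partners.

{\bf Example 2.} Theorem~4 fails without the arithmetic condition. Let $F$ be
a coin with $p=(m-1)/(2m)$, where $m\ge3$ is odd. Then $M(p)=(m-1)/2$, but
\[
N(F)\ge2^{[\sqrt m/6]-1}.
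\]

Indeed, after a reflection and a change of scale, $\mu_F=\delta_t$ with
$t=2\pi r/m$, where $r$ is an integer and $4r=m\pm1$. The odd measure
$\rho_m*\mu_F^o$ is concentrated on $\{e^{imy}=1\}$. For such $y\in(0,\pi)$ we
have $\sin y\ge\sin\frac\pi m>|\cos t|$, and the mass at $y$ is
\[
\frac1{m\cos(y-t)}-\frac1{m\cos(y+t)}
=\frac{2\sin y\,\sin t}{m(\sin^2y-\cos^2t)}\ge\frac1m.
\]
So its restriction $\nu$ to $(0,\pi)$ is a partner of $\mu_F$.

By discrete Fourier inversion,
$\nu\{y\}=\frac4m\sum_{k=1}^{(m-1)/2}c_k(\nu)\sin ky$. Since $r$ and $m$ are
coprime, the moduli of the coefficients in this sum are the numbers
$\sin(\pi l/m)$, $1\le l\le(m-1)/2$, in some order. Let $n=[\sqrt m/6]$, and
reverse the signs of any collection of coefficients with $l\le n$. Each mass
changes by at most $4\pi n(n+1)/m^2<1/m$ and remains positive. This gives
$2^n$ partners, hence at least $2^{n-1}$ types.

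\bigskip
\footnotesize

{\sc Barczy, M., Lovas, R. L.}, 2016. Karhunen--Lo\`eve expansion for a
generalization of Wiener bridge. arXiv:1602.05084.

{\sc Beinert, R., Plonka, G.}, 2017. Sparse phase retrieval of
one-dimensional signals by Prony's method. arXiv:1701.08947.

{\sc Boas, R. P.}, 1954. Entire Functions. New York: Academic Press.

{\sc Chebunin, M., Kovalevskii, A.}, 2021. Asymptotics of sums of regression
residuals under multiple ordering of regressors. arXiv:2012.15526.

{\sc Darling, D. A.}, 1955. The Cram\'er--Smirnov test in the parametric
case. Ann. Math. Statist. 26, 1--20.

{\sc Donati-Martin, C., Yor, M.}, 1991. Fubini's theorem for double Wiener
integrals and the variance of the Brownian path. Ann. Inst. H. Poincar\'e
Probab. Statist. 27, 181--200.

{\sc Friedman, B.}, 1946. Two theorems on schlicht functions. Duke Math. J.
13, 171--177.

{\sc Helson, H.}, 1953. Note on harmonic functions. Proc. Amer. Math. Soc.
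4, 686--691.

{\sc Helson, H.}, 1955. On a theorem of Szeg\H{o}. Proc. Amer. Math. Soc. 6,
235--242.

{\sc Katznelson, Y.}, 2004. An Introduction to Harmonic Analysis, 3rd ed.
Cambridge: Cambridge University Press.

{\sc Khmaladze, E. V.}, 2020. Distribution free testing for linear
regression. Extension to general parametric regression. arXiv:2002.02594.

{\sc Kovalevskii, A.}, 2019. Asymptotics of an empirical bridge of regression
on induced order statistics. arXiv:1901.03920.

{\sc Kovalevskii, A., Shatalin, E.}, 2014. A limit process for a sequence of
partial sums of residuals of a simple regression against order statistics
with Markov-modulated noise. arXiv:1403.4332. See also Probab. Math. Statist.
36 (2016), 113--120.

{\sc Lang, S.}, 2002. Algebra, 3rd ed. New York: Springer.

{\sc Leshem, B., Raz, O., Jaffe, A., Nadler, B.}, 2016. The discrete sign
problem: uniqueness, recovery algorithms and phase retrieval applications.
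arXiv:1604.06933.

{\sc MacNeill, I. B.}, 1978. Limit processes for sequences of partial sums of
regression residuals. Ann. Prob. 6, 695--698.

{\sc Nazarov, A. I.}, 2008. On a set of transformations of Gaussian random
functions. arXiv:0805.1967.

{\sc Nazarov, A. I., Nikitin, Ya. Yu.}, 2020. Spectral equivalence of
Gaussian random functions: operator approach. arXiv:2005.05771.

{\sc Rogosinski, W.}, 1932. \"Uber positive harmonische Entwicklungen und
typisch-reelle Potenzreihen. Math. Z. 35, 93--121.

{\sc Stute, W.}, 1997. Nonparametric model checks for regression. Ann.
Statist. 25, 613--641.

{\sc Thakur, G.}, 2011. Reconstruction of bandlimited functions from unsigned
samples. J. Fourier Anal. Appl. 17, 720--732.

{\sc Watson, G. S.}, 1961. Goodness-of-fit tests on a circle. Biometrika 48,
109--114.

\end{document}
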